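\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vDC}{v_{\mathrm{DC}}}
\newcommand{\tp}{\vartheta^{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\conv}{conv}

\title{The Optimal D.C. Bound Is Dominated by the Reciprocal\\
of the Szegedy Number, with a Uniform Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ao and Xia (arXiv:2611.29895) showed that the optimal
difference-of-convex (D.C.) bound for the stability number lies strictly
below the reciprocal of any inexact Lov\'asz theta number. We prove that
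the gap is at least an absolute constant, even when the Lov\'asz number
is replaced by the larger Szegedy number. We also prove that the D.C.
bound is exponentially small in the clique cover number, or negative,
unless that number equals the stability number. Both estimates are best
possible up to the constants. In particular, the D.C. bound is dominated
by the reciprocal of the clique cover number whenever that number is
sufficiently large.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard quadratic program minimizes a form $x^TQx$ over the simplex
$\Delta=\{x\in\R^n:x\geq0,\ e^Tx=1\}$, where $e=(1,\ldots,1)^T$.
We study the instance $Q=I+A$, with $A$ the adjacency matrix of a graph
$G=(V,\mathcal E)$ on $n\geq1$ vertices. All graphs are finite and
simple. By a theorem of Motzkin and Straus~\cite{MS}, the minimum is
$1/\alpha(G)$, where $\alpha(G)$ is the stability number.

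Two semidefinite upper bounds on $\alpha(G)$ will concern us.
The Szegedy number~\cite{Sz} is
\begin{equation}\label{eq:szegedy}
  \begin{aligned}
    \tp(G)=\max_X\quad &e^TXe\\
    \text{s.t.}\quad &\tr X=1,\quad X\succeq0,\\
                    &X_{ij}\leq0,\qquad \{i,j\}\in\mathcal E,
  \end{aligned}
\end{equation}
and requiring $X_{ij}=0$ on the edges gives the Lov\'asz number
$\vartheta(G)$~\cite{Lo}. They are related to the clique cover number
$\bar\chi(G)$ and its fractional version $\bar\chi_f(G)$
by~\cite{Lo,Sz}
\begin{equation}\label{eq:chain}
  \alpha(G)\leq\vartheta(G)\leq\tp(G)\leq\bar\chi_f(G)\leq\bar\chi(G).
\end{equation}

\textbf{Some notation.}
We put $E=ee^T$ and write $e_i$ for the unit vectors, $|\cdot|$ for
Euclidean length, $X\bullet Y$ for the trace inner product, and
$X\circ Y$, $X^{\circ k}$ for entrywise products and powers.
By the Schur product theorem, $X\preceq Y$ and $Z\succeq0$ imply
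$X\circ Z\preceq Y\circ Z$. The factorization norm $\gamma_2(M)$ is the
least value of $\max_i|a_i|\max_j|b_j|$ over all factorizations
$M_{ij}=\ip{a_i}{b_j}$. It is at most the largest length of a row of
$M$, and at most the largest length of a column.

Bomze~\cite{Bo} associated with each splitting $Q=S-T$, $S,T\succeq0$,
the lower bound $v(S,T)=\min_{x\in\Delta}x^TSx-\max_iT_{ii}$ on
$1/\alpha(G)$. The supremum over all splittings is the optimal D.C.
bound $\vDC(G)$. Anstreicher and Burer~\cite{AB} proved that
\begin{equation}\label{eq:dc}
  \begin{aligned}
    \vDC(G)=\min_X\quad &Q\bullet X\\
    \text{s.t.}\quad &E\bullet X=1,\quad Xe\geq0,\quad
                     0\preceq X\preceq\Diag(Xe),
  \end{aligned}
\end{equation}
and left open whether $\vDC(G)\leq1/\vartheta(G)$ always holds.
Ao and Xia~\cite{AX} proved that it does, and that
\begin{equation}\label{eq:AX}
  \vartheta(G)>\alpha(G)\quad\Longrightarrow\quad
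  \vDC(G)<\frac1{\vartheta(G)}.
\end{equation}
Their estimate of the gap depends on $G$ through the pseudoinverse of a
slack matrix.

A related result is the inequality of Kumar and Pragada~\cite{KP}: the
positive adjacency eigenvalues of a graph sum to at least its order
minus its stability number. For vertex-transitive $G$ it implies
$\vDC(G)\leq1/\bar\chi_f(G)$, since one may take $nX$ in \eqref{eq:dc}
to be the projector onto the nonnegative eigenspaces of the complement.
We know of no earlier comparison with $\bar\chi_f$ or $\bar\chi$ for
general graphs.

In this paper, we make \eqref{eq:AX} uniform and extend the comparison
to the remaining terms of \eqref{eq:chain}. We prove that there are
absolute constants $c,C>0$ such that every graph satisfies
$\vDC(G)\leq1/\tp(G)$ and
\begin{align}
  \tp(G)>\alpha(G)
   &\quad\Longrightarrow\quad \vDC(G)\leq\frac1{\tp(G)}-c,
   \label{eq:main-gap}\\
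  \bar\chi_f(G)>\max\{\alpha(G),C\}
   &\quad\Longrightarrow\quad \vDC(G)\leq-c,
   \label{eq:main-frac}\\
  \bar\chi(G)>\alpha(G)
   &\quad\Longrightarrow\quad \vDC(G)\leq\exp(-c\,\bar\chi(G)).
   \label{eq:main-cover}
\end{align}
Each implication is best possible apart from the constants, which we do
not compute. It follows that $\vDC(G)\leq1/\bar\chi(G)$ once
$\bar\chi(G)$ exceeds an absolute constant, although this inequality
fails for the $5$-cycle. The one substantial outside ingredient is the
theorem of Beke, Goh, Hatami, Jaffe and Naylor~\cite{BGHJN} on
idempotent Schur multipliers, stated as Theorem~\ref{thm:blocky} below.

\section{Dominance and decay}\label{sec:decay}

We begin with a geometric description of $\vDC$, from which the
comparison with $\tp$ follows quickly. The same description is then used
to color the complement of $G$, which gives \eqref{eq:main-frac} and
\eqref{eq:main-cover}.

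Let $H$ be the complement of $G$ and $B=E-Q$ its adjacency matrix.
\emph{From now on, adjacency, neighbors and cliques refer to $H$.}
Its clique number is $\omega=\alpha(G)$, while $\chi(H)=\bar\chi(G)$ and
$\chi_f(H)=\bar\chi_f(G)$. Two vertices are \emph{twins} if their rows
in $B$ agree. Deleting one of two twins preserves $\omega$, $\chi$ and
$\chi_f$.

A \emph{$\lambda$-representation} of $H$ consists of vectors $u_i,w_i$,
$i\in V$, with
\[
  |u_i|^2=1-\lambda,\qquad |u_i-u_j|^2-|w_i-w_j|^2=2B_{ij}.
\]
In terms of $U_{ij}=\ip{u_i}{u_j}$ and $D_{ij}=\frac12|w_i-w_j|^2$,
these conditions read
\begin{equation}\label{eq:rep}
  Q=\lambda E+U+D.
\end{equation}

\begin{lemma}\label{lem:rep}
A $\lambda$-representation exists if and only if $\lambda\leq\vDC(G)$.
In particular, passing to an induced subgraph does not decrease $\vDC$.
\end{lemma}

\begin{proof}
Given a representation, let $T$ be the Gram matrix of the $w_i$. If $X$
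is feasible in \eqref{eq:dc}, then $U\bullet X\geq0$ and
$D\bullet X=T\bullet(\Diag(Xe)-X)\geq0$. Hence $Q\bullet X\geq\lambda$.

Conversely, let $\lambda<\vDC(G)$ and take a splitting with
$v(S,T)\geq\lambda$. Write $S$ and $T$ as Gram matrices of vectors $s_i$
and $w_i$, let $p$ be the shortest vector in $\conv\{s_i\}$, and put
$u_i=s_i-p$. The distance conditions follow from $Q=S-T$.
Since $\ip{s_i}{p}\geq|p|^2$,
\[
  |u_i|^2\leq S_{ii}-|p|^2=1+T_{ii}-\min_{x\in\Delta}x^TSx\leq1-\lambda.
\]
Appending the same multiple of $e_i$ to $u_i$ and $w_i$ makes this an
equality and preserves the distance conditions. The vectors now lie in
$\R^{2n}$, and they are bounded after translating $w_1$ to $0$.
Compactness gives the case $\lambda=\vDC(G)$.
\end{proof}

\begin{theorem}\label{thm:szegedy}
Every graph $G$ satisfies $\vDC(G)\leq1/\tp(G)$.
\end{theorem}

\begin{proof}
We may assume $\lambda:=\vDC(G)>0$. Take a $\lambda$-representation.
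The Gaussian matrices $F_s=(\exp(-sD_{ij}))$, $s\geq0$, are positive
semidefinite~\cite{Sch}. Therefore so are
\begin{equation}\label{eq:kernels}
  M_0:=\Bigl(\frac1{\lambda+D_{ij}}\Bigr)
      =\int_0^\infty\exp(-\lambda s)F_s\,ds,
  \qquad M_1:=U\circ M_0.
\end{equation}
By \eqref{eq:rep}, $M_1=Q\circ M_0-E$. The matrix $Q\circ M_0$ has
diagonal $1/\lambda$, is positive on $\mathcal E$, and vanishes
elsewhere. An optimal $X$ in \eqref{eq:szegedy} thus satisfies
\begin{equation}\label{eq:slack}
  0\leq M_1\bullet X\leq\frac1\lambda-\tp(G),
\end{equation}
which proves the claim.
\end{proof}

We turn to colorings. Lemma~\ref{lem:basic} records that $B$ has bounded
factorization norm and that the $u_i$ are well separated.
Lemma~\ref{lem:large} uses the separation to remove all large cliques.
Lemmas~\ref{lem:sep}--\ref{lem:step} color what remains, and
Theorem~\ref{thm:cover} combines the two parts.

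\begin{lemma}\label{lem:basic}
Consider a $\lambda$-representation with $\lambda\geq-1$.
\begin{enumerate}
\item[(a)] After a translation of the $w_i$, we have
$|w_i|^2\leq1-\lambda$. With $\beta_i=(|u_i|^2-|w_i|^2)/2$,
\begin{equation}\label{eq:bilinear}
  B_{ij}=\ip{w_i}{w_j}-\ip{u_i}{u_j}+\beta_i+\beta_j,
\end{equation}
and $\gamma_2(B)\leq6$.
\item[(b)] If $H$ has no twins, then $|u_i-u_j|\geq1/6$ for $i\neq j$.
Hence distinct nonadjacent vertices satisfy $D_{ij}\geq1/72$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the standard argument behind Kirszbraun's theorem. Let $r$ be
the radius of the smallest ball containing the $w_i$. Its center is a
convex combination $\sum_iy_iw_i$ of points on its boundary, so
\[
  2r^2=\sum_{i,j}y_iy_j|w_i-w_j|^2
  \leq\sum_{i,j}y_iy_j|u_i-u_j|^2\leq2(1-\lambda).
\]
Move the center to $0$. Expanding the distance conditions gives
\eqref{eq:bilinear}. Thus $B_{ij}$ is the inner product of
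$(w_i,u_i,\beta_i,1)$ and $(w_j,-u_j,1,\beta_j)$, and both vectors have
squared length at most $6$.

(b) Choose $l$ with $B_{il}\neq B_{jl}$. Both configurations have
diameter at most $2\sqrt2$, so
\[
  1=|B_{il}-B_{jl}|\leq2\sqrt2\,(|u_i-u_j|+|w_i-w_j|)\leq6|u_i-u_j|.
  \qedhere
\]
\end{proof}

We always translate the $w_i$ as in (a). For a clique $K$, let
$\bar u_K$ and $\bar w_K$ denote averages over $K$.
By \eqref{eq:rep},
\begin{equation}\label{eq:clique}
  |\bar u_K|^2+\frac1{|K|^2}\sum_{i,j\in K}D_{ij}=\frac1{|K|}-\lambda.
\end{equation}

\begin{lemma}\label{lem:large}
There is an absolute integer $m\geq2$ with the following property.
If $H$ has no twins and $\vDC(G)\geq-1/m$, then $H$ has a possibly empty
induced subgraph $H_0$ with $\omega(H_0)<m$ and
\[
  \chi(H)\leq\max\{\omega,2\chi(H_0)\},\qquad
  \chi_f(H)\leq\max\{\omega,2\lceil\chi_f(H_0)\rceil\}.
\]
\end{lemma}

\begin{proof}
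Take a representation with $\lambda=-1/m$. Here $o(1)$ denotes a
quantity that tends to zero as $m\to\infty$, uniformly in all other
data. By \eqref{eq:clique}, $\bar u_J=o(1)$ for every clique $J$ with
$|J|\geq m/2$.

Call a maximal clique \emph{large} if it has at least $m$ vertices, and
let $K$ be large. For $i\in K$, averaging row $i$ of \eqref{eq:rep} over
$K$ gives $|K|^{-1}\sum_{j\in K}D_{ij}=o(1)$. Hence
$w_i=\bar w_K+o(1)$. For $v\notin K$, put $d=\frac12|w_v-\bar w_K|^2$.
Then
\[
  D_{vi}=d+o(1),\qquad \ip{u_v}{u_i}=Q_{vi}-d+o(1)\qquad(i\in K).
\]
The entry $Q_{vi}$ is constant on at least half of $K$. Averaging over
that half gives $d=o(1)$ or $d=1+o(1)$. By maximality, $v$ has a
non-neighbor in $K$, so Lemma~\ref{lem:basic}(b) excludes the first
case for large $m$.

Thus, for $i\in K$, the entry $D_{vi}$ is $o(1)$ when $v\in K$ and
$1+o(1)$ otherwise. This shows that large cliques are pairwise disjoint.
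Moreover, if $v\notin K$ is adjacent to $i\in K$, then
$\ip{u_v}{u_i}=-1+o(1)$, so $u_v=-u_i+o(1)$.
By Lemma~\ref{lem:basic}(b), the edges that leave large cliques form a
matching. Fix $m$ large enough for these conclusions.

Let $V_1$ be the union of the large cliques and $H_0=H-V_1$. The set
$V_1$ has two partitions: into large cliques, and into matched pairs and
singletons. Regard each vertex of $V_1$ as an edge joining its two
classes. This gives a bipartite graph of maximum degree at most
$\omega$, so K\"onig's edge-coloring theorem yields a proper coloring of
$H[V_1]$ with colors $1,\ldots,\omega$.

Each vertex of $H_0$ has at most one neighbor in $V_1$. For any integer
$k$, we can therefore partition $V(H_0)$ into a set $V'$ with no
neighbor colored in $\{1,\ldots,k\}$ and a set $V''$ with no neighbor
colored in $\{k+1,\ldots,2k\}$. Taking $k=\chi(H_0)$ and using these two
palettes proves the first bound.

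For the second, take $k=\lceil\chi_f(H_0)\rceil$ and a random stable set
$Z$ of $H_0$ that contains each vertex with probability at least $1/k$.
Independently choose a uniform color
$a\in\{1,\ldots,\max\{\omega,2k\}\}$. To its class in $V_1$ add
$Z\cap V'$ if $a\leq k$, and $Z\cap V''$ if $k<a\leq2k$. The result is
stable and contains each vertex with probability at least
$1/\max\{\omega,2k\}$.
\end{proof}

To color $H_0$ we need the following result.

\begin{theorem}[Beke, Goh, Hatami, Jaffe and Naylor~\cite{BGHJN}]
\label{thm:blocky}
For every $\gamma$ there is $L$ such that each finite $0$--$1$ matrix
$B$ with $\gamma_2(B)\leq\gamma$ has the form
\[
  B_{ij}=\sum_{r=1}^L\sigma_r\mathbf 1[\phi_r(i)=\psi_r(j)],
\]
with signs $\sigma_r\in\{-1,1\}$ and integer-valued maps
$\phi_r,\psi_r$.
\end{theorem}

This is the finite form of the statement that every idempotent Schur
multiplier is a finite signed sum of contractive idempotent ones. It
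results from applying that statement to the direct sum of all the
matrices in question.

A \emph{labeling} of $W\subseteq V$ is a finite family of maps
$\phi_r,\psi_r:W\to\mathbb Z$, $r\in R$. The \emph{pattern} of an
ordered pair $(i,j)$, with $i=j$ allowed, is
$\{r:\phi_r(i)=\psi_r(j)\}$. A \emph{separator} on $W$ is a pair of maps
$f,g:W\to\mathbb Z$ with $f(j)\neq g(j)$ for all $j$. It \emph{catches}
$(i,j)$ if $f(i)=g(j)$, and its \emph{size} is $|f(W)\cup g(W)|$.

The next two lemmas are elementary. The first is a version of the
logarithmic bound for arc colorings~\cite{HE}. Closely related coloring
results for graphs defined by equality patterns are due to Adenwalla et
al.~\cite{ABSZ,ABHSZ}.

\begin{lemma}\label{lem:sep}
Suppose that $s$ separators together catch all adjacent ordered pairs in
$W$. Then $\chi_f(H[W])\leq4^s$. If their sizes are at most $k$, then
$\chi(H[W])\leq1+2s4^s\ln k$.
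\end{lemma}

\begin{proof}
For each separator $(f,g)$, independently choose a uniformly random
subset $Z$ of its values. Select $j$ if $f(j)\in Z$ and $g(j)\notin Z$
for all $s$ separators. The selected set is stable and contains each
vertex with probability $4^{-s}$. Whether $j$ is selected depends only
on its $2s$ values, for which there are at most $k^{2s}$ possibilities.
By the union bound, any number of independent trials exceeding
$2s4^s\ln k$ covers $W$ with positive probability.
\end{proof}

Given a labeling and a set $P\subseteq R$, call $(i,j)$ an \emph{arc},
written $i\to j$, if its pattern is $P$. Define the \emph{head}
$\hd(j)=(\phi_r(j))_{r\in P}$ and the \emph{tail}
$\tl(j)=(\psi_r(j))_{r\in P}$. Then
\[
  i\to j\quad\Longleftrightarrow\quad
  \hd(i)=\tl(j)\ \text{ and }\ \phi_r(i)\neq\psi_r(j)
  \text{ for all }r\notin P.
\]
In the following two lemmas, \emph{bounded} means bounded in terms of
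$|R|$ and $\omega(H[W])$.

\begin{lemma}\label{lem:loops}
If every arc is an adjacent pair, then $\{j\in W:\hd(j)=\tl(j)\}$ has a
partition into a bounded number of sets that contain no arc.
\end{lemma}

\begin{proof}
An arc between two such vertices forces their heads to agree. It thus
suffices to partition a set $S$ of them with a common head. Call
$r\notin P$ \emph{active} on $S$ if $\phi_r(i)=\psi_r(j)$ for some
$i,j\in S$. We use induction on the number of active indices. If there
are none, then $S$ is empty, because $j\to j$ is impossible.

Otherwise, take a longest sequence $v_1,\ldots,v_k$ in $S$ with
$v_a\to v_b$ for all $a<b$. It is a clique, so $k$ is bounded. Every
$j\in S$ has $v_a\not\to j$ for some $a$, and hence
$\psi_r(j)=\phi_r(v_a)$ for some active $r$. Partition $S$ according to
a choice of $(a,r)$. On each part, $\psi_r$ is constant. The vertices at
which $\phi_r$ equals this constant span no arc, and $r$ is inactive on
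the rest of the part, to which the induction hypothesis applies.
\end{proof}

The key step is that a positive D.C. bound provides separators of
polynomial size. Here \emph{polynomial} means at most $\lambda^{-b}$
with $b$ bounded.

\begin{lemma}\label{lem:step}
Let $H$ have a $\lambda$-representation with $0<\lambda\leq1/2$.
Suppose that every pair in $W$ with pattern $P$ is adjacent, and that no
pair whose pattern is a proper subset of $P$ is adjacent. Then $W$ has a
partition into a bounded number of parts, on each of which one separator
of polynomial size catches all arcs.
\end{lemma}

\begin{proof}
On a part without arcs we may use $f=0$, $g=1$. By
Lemma~\ref{lem:loops}, we may therefore assume that $\hd(j)\neq\tl(j)$
throughout $W$. Put
\[
  \ell=|R\setminus P|,\qquad \epsilon=\lambda/2,\qquad
  z_j=(u_j,w_j),\qquad N(i)=\{j\in W:i\to j\}.
\]
For nonempty $S\subseteq W$, let
\[
  t(S)=\min\{|y|^2:y\in\conv\{z_j:j\in S\}\}\in[0,2].
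\]

\emph{Step 1: robust pieces.}
Call $S$ \emph{robust} if $t(S\cap N(i))\leq t(S)+\epsilon$ whenever
$S\cap N(i)\neq\emptyset$. We claim that a set $S$ with a common tail
splits into polynomially many robust sets. If some $i$ violates
robustness, replace $S$ by $S\cap N(i)$. The discarded vertices split
into at most $\ell$ sets, on each of which $\psi_r=\phi_r(i)$ for some
$r\notin P$. This $\psi_r$ was not constant on $S$, since
$S\cap N(i)\neq\emptyset$. After at most $2/\epsilon$ replacements the
remaining set is robust. Hence, if $p_k$ is the largest number of sets
needed when at most $k$ of the maps $\psi_r$ are nonconstant on $S$,
then $p_0=1$ and $p_k\leq1+(2\ell/\epsilon)p_{k-1}$. This proves the
claim.

Fix such a partition for each value of the tail, and let $S_j$ be the
piece containing $j$. When $N(i)\neq\emptyset$, define
$h(i)=\min_{j\in N(i)}t(S_j)$.

\emph{Step 2: on vertices with a common head, $h$ takes at most $2^\ell$
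values.}
This is the rank argument familiar from skew set-pair inequalities.
Let $i_1,\ldots,i_s$ have a common head and $h(i_1)<\cdots<h(i_s)$.
Choose $j_a\in N(i_a)$ attaining $h(i_a)$. Then $i_b\not\to j_a$ for
$b>a$. The $s\times s$ matrix with entries
$\prod_{r\notin P}(\phi_r(i_b)-\psi_r(j_a))$ is therefore triangular
with nonzero diagonal. Expanding the product shows that its rank is at
most $2^\ell$.

\emph{Step 3: slow vertices.}
Call $j$ \emph{slow} if $N(j)\neq\emptyset$ and
$h(j)\leq t(S_j)+\epsilon$. Let $k=\lfloor2(\ell+1)/\lambda\rfloor+1$.
We claim that the slow vertices in a piece $S$ have fewer than
$k^{2^\ell}$ distinct heads. Suppose not. Any map on $p^2$ points is
constant or injective on some $p$ of them. Hence there are slow vertices
$j_1,\ldots,j_k\in S$, with distinct heads, on which each $\phi_r$,
$r\notin P$, is constant or injective.

Let $v\in N(j_a)$, and suppose that $v$ is adjacent to $j_b$ with
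$b\neq a$. The pattern of $(j_b,v)$ does not contain $P$, because
$\hd(j_b)\neq\tl(v)$. By hypothesis it is not a proper subset of $P$
either. Thus $\phi_r(j_b)=\psi_r(v)\neq\phi_r(j_a)$ for some
$r\notin P$. This $\phi_r$ is injective, so $r$ determines $b$.
Consequently $v$ has at most $\ell+1$ neighbors among $j_1,\ldots,j_k$.

Let $\bar z$ and $\bar\beta$ be averages over $j_1,\ldots,j_k$, and
write $(u,w)^*=(-u,w)$. By \eqref{eq:bilinear},
\[
  1-\frac{\ell+1}k\leq B_{j_av}-\frac1k\sum_bB_{j_bv}
  =\ip{(z_{j_a}-\bar z)^*}{z_v}+\beta_{j_a}-\bar\beta
  \qquad(v\in N(j_a)).
\]
By robustness, $\conv\{z_v:v\in N(j_a)\}$ contains a vector $y_a$ with
$|y_a|^2\leq h(j_a)+\epsilon\leq t(S)+2\epsilon$. The last inequality
remains valid with $y_a$ in place of $z_v$. Averaging over $a$ cancels
the $\beta$ terms. Since $|\bar z|^2\geq t(S)$ and
$|z_j|^2\leq2-2\lambda$, we obtain
\[
  1-\frac{\ell+1}k
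  \leq\frac1{2k}\sum_a\bigl(|z_{j_a}-\bar z|^2+|y_a|^2\bigr)
  \leq\frac{(2-2\lambda-t(S))+(t(S)+2\epsilon)}2
  =1-\frac\lambda2.
\]
This contradicts the choice of $k$.

\emph{Step 4: the separator.}
Form a digraph on the set of heads and tails by joining $\tl(j)$ to
$\hd(j)$ for each slow $j$. It has no loops, and by Steps~1 and~3 its
maximum out-degree $d$ is polynomial. Its underlying graph is
$2d$-degenerate and so has a proper coloring $\kappa$ with $2d+1$
colors. For a node $y$ put
\[
  \Lambda(y)=\{\lfloor h(i)/\epsilon\rfloor:\hd(i)=y,\ N(i)\neq\emptyset\},
  \qquad \zeta(y)=(\kappa(y),\Lambda(y)).
\]
By Step~2, $\Lambda(y)$ consists of at most $2^\ell$ integers in
$[0,2/\epsilon]$. Hence $\zeta$ takes polynomially many values, which we
encode as integers. On the set where
$\zeta(\hd(j))\neq\zeta(\tl(j))$, the maps $f=\zeta(\hd(\cdot))$ and
$g=\zeta(\tl(\cdot))$ form a separator that catches all arcs. This is
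the first part. The other vertices with $N(j)=\emptyset$ form a second
part, without arcs.

Each remaining $j$ satisfies $\Lambda(\hd(j))=\Lambda(\tl(j))$, and is
not slow because $\kappa$ is proper. Divide these vertices into at most
$2^\ell$ parts according to the position of
$\lfloor h(j)/\epsilon\rfloor$ in the ordered set $\Lambda(\hd(j))$.
If $i\to j$ for two of them, then $\Lambda(\hd(i))=\Lambda(\hd(j))$ and
$h(j)>t(S_j)+\epsilon\geq h(i)+\epsilon$. Their positions differ, so
these parts contain no arcs.
\end{proof}

\begin{theorem}\label{thm:cover}
There are absolute constants $c,C>0$ such that every graph $G$ satisfies
\eqref{eq:main-frac} and \eqref{eq:main-cover}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep}, we may assume that $H$ has no twins. We will
take $c\leq1/m$, so we may also assume $\vDC(G)\geq-1/m$. Let $H_0$ be
as in Lemma~\ref{lem:large}. Lemma~\ref{lem:basic}(a) and
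Theorem~\ref{thm:blocky} give a labeling with an absolute number $L$ of
indices, in which adjacency depends only on the pattern. List the
patterns of adjacent pairs as $P_1,\ldots,P_s$, in order of
nondecreasing size. Since $s\leq2^L$ and $\omega(H_0)<m$, all bounded
quantities below are bounded absolutely.

Partition $V(H_0)$ according to the pattern of $(j,j)$, and consider the
class in which it equals $R_0$. For every $P_a\subseteq R_0$, head and
tail agree at all vertices of the class. Apply Lemma~\ref{lem:loops} to
each such $P_a$ and take a common refinement. In each resulting part,
the pattern of any adjacent pair contains some $r\notin R_0$, and
$(\phi_r,\psi_r)$ is a separator for every such $r$. By
Lemma~\ref{lem:sep}, $\chi_f(H_0)$ is bounded. Lemma~\ref{lem:large}
gives $\chi_f(H)\leq\max\{\omega,C\}$, which proves
\eqref{eq:main-frac}.

For \eqref{eq:main-cover}, let $\chi(H)>\omega$ and
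$\lambda:=\vDC(G)>0$. Then $\omega\geq2$, so $\lambda\leq1/2$. We show
by induction on $a$ that $V(H_0)$ has a bounded partition, on each part
of which $a$ separators of polynomial size catch all pairs with pattern
among $P_1,\ldots,P_a$. The case $a=0$ is trivial.

On a part $W$ obtained at stage $a<s$, add the $a$ separators to the
labeling as new indices. A pair has new pattern $P_{a+1}$ exactly when
it has old pattern $P_{a+1}$ and has not been caught. Such a pair is
adjacent. A pair whose new pattern is a proper subset of $P_{a+1}$ has
not been caught and has the same old pattern. That pattern is not among
$P_1,\ldots,P_a$, and it is too small to be among $P_{a+1},\ldots,P_s$,
so the pair is not adjacent. Lemma~\ref{lem:step} therefore applies and
completes the induction.

For $a=s$, Lemma~\ref{lem:sep} gives $\chi(H_0)\leq C'\ln(1/\lambda)$
with $C'$ absolute. Since $\chi(H)>\omega$, Lemma~\ref{lem:large} yields
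$\chi(H)\leq2C'\ln(1/\lambda)$, as required.
\end{proof}

\begin{corollary}\label{cor:cover}
There is an absolute constant $k_0$ such that
$\vDC(G)\leq1/\bar\chi(G)$ whenever $\bar\chi(G)\geq k_0$.
\end{corollary}

\begin{proof}
If $\bar\chi(G)=\alpha(G)$, use $\vDC(G)\leq1/\alpha(G)$. Otherwise use
\eqref{eq:main-cover} and the fact that $\exp(-ck)\leq1/k$ for large
$k$.
\end{proof}

\section{Uniform strictness}\label{sec:gap}

It remains to prove \eqref{eq:main-gap}. By \eqref{eq:main-frac}, only
bounded values of $\tp$ need attention, and by \eqref{eq:slack} it is
then enough to keep $M_1\bullet X$ away from zero.
Lemma~\ref{lem:tight} disposes of the case in which $\vDC$ is close to
$1/\omega$. Lemma~\ref{lem:layers} divides $V$ into boundedly many
layers on which $M_0+M_1$ controls the unit vectors, and
Lemma~\ref{lem:local} eliminates $M_0$ at the cost of a small error.
Theorem~\ref{thm:gap} concludes that a small value of $M_1\bullet X$
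would force $\tr X$ to be small.

\begin{lemma}\label{lem:tight}
For each $k\geq2$ there is $\eta>0$ with the following property. If $H$
is connected and has no twins, $\omega=k$, and $\vDC(G)\geq1/k-\eta$,
then $\chi(H)=k$.
\end{lemma}

\begin{proof}
Take a representation with $\lambda=1/k-\eta$. Here $o(1)$ refers to
$\eta\to0$ with $k$ fixed. Let $K$ be a clique of size $k$. By
\eqref{eq:clique}, $\bar u_K=o(1)$ and $D_{ij}=o(1)$ on $K$. If
$v\notin K$ has $r$ neighbors in $K$, then $r\leq k-1$, and
\eqref{eq:rep} gives
\[
  \ip{u_v}{u_i}=\ip{u_v}{u_i-\bar u_K}+o(1)
  =\frac rk-B_{vi}+o(1)\qquad(i\in K).
\]
Since $U_{KK}\preceq(1+o(1))I$, the squares of these numbers sum to at
most $|u_v|^2+o(1)$. Thus $r(k-r)\leq k-1+o(1)$, and
$r\in\{0,1,k-1\}$. If $r=k-1$, the non-neighbor $i\in K$ has
$u_i=u_v+o(1)$, contrary to Lemma~\ref{lem:basic}(b). So $r\leq1$.

If $r=1$ and $i$ is the neighbor, then $u_v=-u_i+o(1)$. Hence each
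$i\in K$ has at most one neighbor outside $K$. Furthermore, the vectors
$u$ of a vertex with $r=0$ and of a vertex with $r=1$ have inner product
$o(1)$, whereas adjacent vertices have inner product at most $-\lambda$.
By connectivity, no vertex has $r=0$. Color $K$ bijectively with the
residues modulo $k$, and give the outside neighbor of the vertex colored
$a$ the color $a+1$. This coloring is proper.
\end{proof}

The layers in the next lemma are obtained by repeatedly removing the
vertices that have a small teaching set in the sense of~\cite{GK}.
Their number is bounded by the classical perceptron argument~\cite{No}.

\begin{lemma}\label{lem:layers}
There are absolute constants $q,C_1$ with the following property. Let
$H$ have no twins, take a $\lambda$-representation with $\lambda>0$, and
define $M_0,M_1$ by \eqref{eq:kernels}. Then there are sets
$V=W_0\supseteq W_1\supseteq\cdots\supseteq W_q=\emptyset$ such that
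\[
  e_ie_i^T\preceq C_1(M_0+M_1)_{W_aW_a}
  \qquad\text{for all }i\in W_a\setminus W_{a+1}.
\]
\end{lemma}

\begin{proof}
Let $q=170$. Obtain $W_{a+1}$ from $W_a$ by deleting every $i$ for which
there is a set $T\subseteq V$, $|T|\leq q$, such that no other vertex of
$W_a$ has the same neighbors in $T$ as $i$.

Since $\gamma_2(2B-E)\leq13$, we can write $2B_{il}-1=\ip{x_i}{y_l}$
with $|x_i|\leq13$ and $|y_l|\leq1$. Suppose that $i_0\in W_q$. For
$k\leq q$ we construct $i_k\in W_{q-k}$, vertices $l_1,\ldots,l_k$ and
signs $\sigma_1,\ldots,\sigma_k$ with
\[
  \sigma_b\ip{x_{i_k}}{y_{l_b}}=1\quad(b\leq k),\qquad
  \Bigl|\sum_{b\leq k}\sigma_by_{l_b}\Bigr|^2\leq k.
\]
Given these for $k<q$, some $j\in W_{q-k-1}\setminus\{i_k\}$ has the
same neighbors among $l_1,\ldots,l_k$ as $i_k$. Choose $l_{k+1}$
adjacent to exactly one of $i_k,j$. Choose $\sigma_{k+1}$ so that the
new summand has nonpositive inner product with the current sum, and let
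$i_{k+1}$ be whichever of $i_k,j$ matches this sign. At $k=q$, the
Cauchy--Schwarz inequality gives $q\leq13\sqrt q$, which is false.
Hence $W_q=\emptyset$.

Next put $\Gamma=\lambda E+D$,
$\tau_i=(|w_i|^2+\lambda)/2\in[0,\frac12]$ and $p_i=1+\tau_i$. Then
\[
  \Gamma=pp^T-\Sigma,\qquad
  \Sigma_{ij}:=1+\tau_i\tau_j+\ip{w_i}{w_j},\qquad \Sigma\succeq E.
\]
Set $\Pi=pp^T+\Sigma$ and $Z=\Pi+U$. We have $E\preceq\Pi$,
$\pm\Gamma\preceq\Pi\preceq\Pi^{\circ2}$ and
$-\Gamma^{\circ2}\preceq\Pi^{\circ2}$. Because $Q=\Gamma+U$ is a
$0$--$1$ matrix, $Q^{\circ2}=Q$, and therefore
\[
  U^{\circ2}=(E-2\Gamma)\circ U+\Gamma-\Gamma^{\circ2}
  \preceq3\,\Pi\circ U+2\,\Pi^{\circ2}.
\]
It follows that $Z^{\circ2}\preceq5\,\Pi\circ Z$. Since also
$Z\preceq\Pi\circ(E+U)$, iteration gives
\begin{equation}\label{eq:power}
  Z^{\circ q}\preceq5^q\,\Pi^{\circ q}\circ(E+U).
\end{equation}

Let $i\in W_a\setminus W_{a+1}$, with $T$ as above, and let $f\in\R^V$
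be the indicator of the vertices that have the same neighbors in $T$ as
$i$. Then $f$ is an entrywise product of $q$ columns of $B$, $Q$ or $E$.
These three matrices lie between $-2Z$ and $2Z$, and $Z_{ll}\leq6$, so
each of their columns $b$ satisfies $bb^T\preceq24Z$.
By \eqref{eq:power},
\[
  ff^T\preceq120^q\,\Pi^{\circ q}\circ(E+U).
\]
The positive semidefinite matrix $\widetilde\Sigma=(\Sigma_{jl}/(p_jp_l))$
has diagonal entries less than $1$, so
\[
  (E+\widetilde\Sigma)^{\circ q}
  \preceq2^q\sum_{k\geq0}\widetilde\Sigma^{\circ k}
  =2^q(pp^T)\circ M_0.
\]
Thus the vector $g_j=f_j/p_j^{q+1}$ satisfies
$gg^T\preceq240^q(M_0+M_1)$. Its restriction to $W_a$ is
$p_i^{-q-1}e_i$, and $p_i\leq3/2$.
\end{proof}

\begin{lemma}\label{lem:local}
For all $\eta,\delta>0$ there is $C_2$ with the following property. In
the setting of Lemma~\ref{lem:layers}, suppose that
$\eta\leq\lambda\leq1/\omega-\eta$, and let $W=W_a$ and
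$S=W_a\setminus W_{a+1}$. Then there is an $S\times W$ matrix $\Theta$
with $\gamma_2(I_{SW}-\Theta)\leq\delta$, each of whose rows $\theta$
satisfies $\theta\theta^T\preceq C_2(M_1)_{WW}$.
\end{lemma}

\begin{proof}
Restrict all matrices to $W$, and regard rows as column vectors. For
$\mu>0$ put $Y=(M_0+M_1+\mu I)^{-1}$, so that
\[
  I=YM_0+YM_1+\mu Y.
\]
Let $i\in S$. Evaluating $e_ie_i^T\preceq C_1Y^{-1}$ at $Ye_i$ gives
$Y_{ii}\leq C_1$. For $k\in\{0,1\}$, row $i$ of $YM_k$ is $f=M_kYe_i$,
and
\begin{equation}\label{eq:rows}
  ff^T\preceq(e_i^TYM_kYe_i)M_k\preceq C_1M_k.
\end{equation}
Since $\mu Y^2\preceq Y$, row $i$ of $\mu Y$ has squared length at most
$\mu C_1$. Since also $M_0YM_0\preceq M_0$, column $j$ of $YM_0$ has
squared length at most $(M_0)_{jj}/\mu\leq1/(\mu\eta)$.

Let $J_i=\{j\in W:D_{ij}\leq\eta/300\}$. All entries of $D$ on $J_i$ are
at most $\eta/75$, so $J_i$ is a clique by Lemma~\ref{lem:basic}(b).
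Hence
\[
  U_{J_iJ_i}=I-\lambda E-D_{J_iJ_i}
  \succeq\Bigl(1-\omega\lambda-\frac{\omega\eta}{75}\Bigr)I
  \succeq\frac\eta2I.
\]
There is consequently a vector $y_i$ with $\ip{y_i}{u_j}=1$ for all
$j\in J_i$ and $|y_i|^2\leq2\omega/\eta\leq2/\eta^2$. Put
$\Omega_{ij}=\ip{y_i}{u_j}$. Keeping only the rows in $S$, define for
$s>0$
\[
  \Theta=F_s\circ\bigl(\Omega\circ(YM_0)+YM_1\bigr).
\]
As $F_s\circ I=I$, we have
\[
  I_{SW}-\Theta=F_s\circ(\mu Y)+F_s\circ(E-\Omega)\circ(YM_0).
\]
The rows of the first term have length at most $\sqrt{\mu C_1}$. The
entries of $F_s\circ(E-\Omega)$ vanish for $j\in J_i$, so the columns of
the second term have length at most
$(3/\eta)\exp(-s\eta/300)/\sqrt{\mu\eta}$. Choose $\mu$ and then $s$, in
terms of $\eta$ and $\delta$ only, so that both bounds are at most
$\delta/2$. Then $\gamma_2(I_{SW}-\Theta)\leq\delta$.

Finally, every row $g$ of $\Omega$ satisfies
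$gg^T\preceq2\eta^{-2}U$, and every row $g$ of $F_s$ satisfies
$gg^T\preceq F_s$. The integral in \eqref{eq:kernels} shows that
$F_s\circ M_0\preceq\exp(s)M_0$, and hence
$F_s\circ M_1\preceq\exp(s)M_1$. Together with \eqref{eq:rows}, this
gives the claim with $C_2=2(2\eta^{-2}+1)C_1\exp(s)$.
\end{proof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that every graph $G$ satisfies
\[
  \tp(G)>\alpha(G)\quad\Longrightarrow\quad
  \vDC(G)\leq\frac1{\tp(G)}-c.
\]
In particular, $\vartheta(G)>\alpha(G)$ implies
$\vDC(G)\leq1/\vartheta(G)-c$.
\end{theorem}

\begin{proof}
Otherwise, by Theorem~\ref{thm:szegedy}, there is a sequence of graphs
with $\tp>\alpha$ and $1/\tp-\vDC\to0$. All limits below are taken along
it. By \eqref{eq:chain} and \eqref{eq:main-frac}, we may assume
$\tp\leq C$.

Replace each graph by a minimal induced subgraph with the same value of
$\tp$. The properties above persist, by Lemma~\ref{lem:rep} and
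Theorem~\ref{thm:szegedy}. Let $X$ be optimal in \eqref{eq:szegedy},
with Gram vectors $\xi_i$. If $i,j$ were twins in $H$, then
$X_{ij}\leq0$. Replacing $\xi_i$ by $\xi_i+\xi_j$ and deleting $j$ would
preserve the objective and the sign constraints without increasing the
trace, contrary to minimality. Likewise $X_{ij}\leq0$ between different
components of $H$, so some component attains $\tp$. Thus $H$ is
connected and has no twins.

Put $\lambda=\vDC(G)$. Since $\chi(H)\geq\tp>\omega$, we have
$2\leq\omega\leq C$, and Lemma~\ref{lem:tight} gives a fixed $\eta>0$
such that eventually $\eta\leq\lambda\leq1/\omega-\eta$. Take a
$\lambda$-representation, and let $b_j$ be Gram vectors of $M_1$. Then
$|b_j|^2\leq1/\eta$, and \eqref{eq:slack} gives
\begin{equation}\label{eq:null}
  \Bigl|\sum_{j\in V}\xi_j\otimes b_j\Bigr|^2=M_1\bullet X\to0.
\end{equation}

We now use diagonal scaling, as in~\cite{AX}. For $y\geq0$, the matrix
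$\Diag(y)X\Diag(y)$ satisfies the sign constraints, so
$y^TXy\leq\tp\sum_iX_{ii}y_i^2$. Splitting an arbitrary $y$ into its
positive and negative parts gives $y^TXy\leq2C\sum_iX_{ii}y_i^2$.
Hence, for all vectors $g_i$ and all $S\subseteq V$,
\begin{equation}\label{eq:bessel}
  \Bigl|\sum_{i\in S}\xi_i\otimes g_i\Bigr|^2
  \leq2C\sum_{i\in S}X_{ii}|g_i|^2.
\end{equation}
By the Cauchy--Schwarz inequality, every $S\times W$ matrix $M$
therefore satisfies $|\sum_{i,j}X_{ij}M_{ij}|\leq2C\gamma_2(M)$.

Write $x(S)=\sum_{i\in S}X_{ii}$, and let $W_a$ be as in
Lemma~\ref{lem:layers}. We prove by induction on $a$ that
$x(V\setminus W_a)\to0$. This is trivial for $a=0$. If it holds for
$a<q$, then \eqref{eq:null} and \eqref{eq:bessel} give
$|\sum_{j\in W_a}\xi_j\otimes b_j|\to0$. Fix $\delta>0$, and take $S$
and $\Theta$ from Lemma~\ref{lem:local}. The condition on the rows means
that $\Theta_{ij}=\ip{g_i}{b_j}$ for vectors with $|g_i|^2\leq C_2$.
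Thus
\[
  x(S)\leq2C\delta+\sum_{i\in S,\,j\in W_a}X_{ij}\Theta_{ij}
  \leq2C\delta+\sqrt{2CC_2}\,
      \Bigl|\sum_{j\in W_a}\xi_j\otimes b_j\Bigr|.
\]
So $\limsup x(S)\leq2C\delta$ for every $\delta>0$, which completes the
induction. For $a=q$ we obtain $\tr X\to0$, contradicting $\tr X=1$.
\end{proof}

Three examples show that only the constants in our estimates can be
improved.

First, let $G$ consist of $k$ disjoint $5$-cycles. Then $\alpha(G)=2k$
and $\vartheta(G)=\sqrt5\,k$, while the splitting $Q=(Q+I)-I$ gives
$\vDC(G)\geq-1$. Hence $c$ in \eqref{eq:main-gap} and
\eqref{eq:main-frac} cannot be replaced by a function that tends to
infinity with any of the parameters in \eqref{eq:chain}.

Second, let $G$ be one $5$-cycle. The positive and negative spectral
parts of $B$ both have constant diagonal $(1+\sqrt5)/5$. Taking them as
the Gram matrices of the $w_i$ and the $u_i$, respectively, gives
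$\vDC(G)\geq(4-\sqrt5)/5>1/3=1/\bar\chi(G)$. The thresholds in
\eqref{eq:main-frac} and Corollary~\ref{cor:cover} are therefore
necessary.

Third, let $k\geq3$ and $N=2^k$, and let $H$ be the shift graph. Its
vertices are the pairs $(a,b)$ with $1\leq a<b\leq N$, and $(a,b)$ is
adjacent to $(b,d)$. It is triangle-free and has chromatic number
$k$~\cite{EH,HE}. Put $t_a=1+a/(2N^2)$ and
\[
  u_{ab}=\frac{\sqrt{t_a}\,e_a-e_b/\sqrt{t_b}}{\sqrt2},\qquad
  w_{ab}=\frac{\sqrt{t_a}\,e_a+e_b/\sqrt{t_b}}{\sqrt2}.
\]
The Gram matrices of the $w_{ab}$ and the $u_{ab}$ differ by $B$, and
$1/(1+y)\leq1-y+y^2$ for $y\geq0$ gives
$|u_{ab}|^2=(t_a+1/t_b)/2\leq1-1/(8N^2)$. Appending coordinates as in
Lemma~\ref{lem:rep}, we obtain
\[
  \alpha(G)=2,\qquad \bar\chi(G)=k,\qquad \vDC(G)\geq4^{-k}/8.
\]
Thus the exponential rate in \eqref{eq:main-cover} is the correct one.

\section{Conclusions}\label{sec:con}

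Whenever the Lov\'asz or Szegedy number overestimates the stability
number, the optimal D.C. bound misses its reciprocal by at least an
absolute constant. Among graphs with $\bar\chi(G)=k>\alpha(G)$, the
supremum of the D.C. bound is $\exp(-\Theta(k))$, so for large $k$ even
a minimum clique cover gives a better bound. Two questions are left
open. One is to find the best constants. The other is whether
$\vDC(G)\leq1/\bar\chi_f(G)$ holds for every graph; by
Corollary~\ref{cor:cover}, a counterexample would have
$\bar\chi(G)<k_0$.

\begin{thebibliography}{99}

\bibitem{ABHSZ}
Adenwalla, S., Braunfeld, S., Hons, T., Sylvester, J., Zamaraev, V.:
Set-defined graph classes: $\chi$-boundedness meets tropical algebra.
arXiv:2607.23754 (2026)

\bibitem{ABSZ}
Adenwalla, S., Braunfeld, S., Sylvester, J., Zamaraev, V.:
Boolean combinations of graphs. arXiv:2412.19551 (2024)

\bibitem{AB}
Anstreicher, K.M., Burer, S.: D.C. versus copositive bounds for standard
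QP. J. Global Optim. \textbf{33}, 299--312 (2005)

\bibitem{AX}
Ao, Y., Xia, Y.: The optimal D.C. bound is dominated by the reciprocal
of the Lov\'asz theta number. arXiv:2611.29895 (2026)

\bibitem{BGHJN}
Beke, C., Goh, M.K., Hatami, H., Jaffe, S., Naylor, D.:
A characterization of idempotent Schur multipliers. Preprint (2026)

\bibitem{Bo}
Bomze, I.M.: Branch-and-bound approaches to standard quadratic
optimization problems. J. Global Optim. \textbf{22}, 17--37 (2002)

\bibitem{EH}
Erd\H{o}s, P., Hajnal, A.: On chromatic number of infinite graphs.
In: Theory of Graphs (Tihany, 1966), pp.~83--98. Academic Press (1968)

\bibitem{GK}
Goldman, S.A., Kearns, M.J.: On the complexity of teaching.
J. Comput. Syst. Sci. \textbf{50}, 20--31 (1995)

\bibitem{HE}
Harner, C.C., Entringer, R.C.: Arc colorings of digraphs.
J. Combin. Theory Ser. B \textbf{13}, 219--225 (1972)

\bibitem{KP}
Kumar, H., Pragada, S.: Energy and independence number.
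arXiv:2607.19817 (2026)

\bibitem{Lo}
Lov\'asz, L.: On the Shannon capacity of a graph.
IEEE Trans. Inf. Theory \textbf{25}, 1--7 (1979)

\bibitem{MS}
Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a
theorem of Tur\'an. Can. J. Math. \textbf{17}, 533--540 (1965)

\bibitem{No}
Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc.
Sympos. Math. Theory of Automata, pp.~615--622 (1962)

\bibitem{Sch}
Schoenberg, I.J.: Metric spaces and positive definite functions.
Trans. Amer. Math. Soc. \textbf{44}, 522--536 (1938)

\bibitem{Sz}
Szegedy, M.: A note on the $\vartheta$ number of Lov\'asz and the
generalized Delsarte bound. In: Proc. 35th IEEE Symposium on Foundations
of Computer Science, pp.~36--39 (1994)

\end{thebibliography}

\end{document}
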